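# When a Cascade Can Start at Once: A Short Proof for Social Learning with Private Fact-Checking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Cao determined which cascades can arise when agents may privately fact-check an article before liking or disliking it. Their proof uses supermartingale convergence, a stationarity theorem of Smith and Sørensen, and a stopped martingale. We prove the same theorem with one telescoping sum. The assumptions are theirs: priors have a continuous distribution with full support, and checking is informative, affordable, and either costly or fallible in both directions. We show that, from any public belief outside the cascade sets, an action that the first agent takes with positive probability is taken by all agents with positive probability. The theorem then reduces to inspecting the first agent. We also recover their welfare comparison for symmetric news in the regime where all checking agents prefer the automated tool.

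## I. Introduction

A reader doubts an article, consults a fact-checker in private, and presses "like". The next reader sees the like but not the check. As likes accumulate, fewer readers find checking worthwhile, and a false article may never be challenged. For which articles and which checking methods can this happen?

Questions of this kind go back to the cascade models of [1], [2], [3]. Costly information is studied in [4], and error-free fact-checking in [5]. For private checks with two-sided errors, the answer is Theorem 1 of Liu and Cao [6], which underlies their result that a free automated checker can lower welfare. Their proof, the only one we know, first shows that the public likelihood ratio is a supermartingale and finds where it fails to be a martingale. It then locates the limit using [3, Theorem B.1], and applies expectation bounds and a stopping argument to that limit.

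In this paper, we follow only two histories: everybody likes, and everybody dislikes. Along each of them the public belief is deterministic. This device is known from models with unbounded signals [7], [8], [9]. In particular, [9] tests whether an immediate herd is possible by the convergence of an infinite product, and [7, Lemma 8] compares belief increments with deviation probabilities asymptotically. In the present model no asymptotics are needed. Each like raises the likelihood ratio by at least a constant times the probability of a check, and checking stops at a finite threshold. The checking probabilities are therefore summable.

Our contribution is the resulting proof of [6, Theorem 1], with all its cases and under its original assumptions. It consists of one lemma about a monotone sequence, uses no martingale, and quotes no result on social learning. It also gives slightly more: each cascade that is possible occurs with positive probability without a single dissenting action. The model, the theorem, and the welfare deduction in Section IV are due to Liu and Cao.

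## II. The Model

### A. State, News and Fact-Checking

The state is $\theta\in\{+,-\}$. Agents $t=1,2,\ldots$ have independent private priors $b_t$ on $\theta=+$. The distribution function $H$ of these priors is continuous, and strictly increasing on its support $[0,1]$.

An article is truthful ($v=T$) with probability $r\in(0,1)$, its *reliability*, and is fake ($v=F$) otherwise. The message $m$ of a truthful article equals $\theta$ with probability $p\in(1/2,1)$. (The bound $p<1$ is implicit in [6], whose thresholds divide by $1-p$.) The message of a fake article is $+$ with probability $q\in(0,1)$ in both states.

Each agent sees $r$, $m$ and all earlier actions. She then likes ($L$) or dislikes ($D$), earning $1$ for liking a truthful article or disliking a fake one, and $0$ otherwise. She may first pay $K\ge0$ for a private verdict. The verdict is wrong with probability $e_1$ if $v=T$ and $e_2$ if $v=F$, independently across agents given $v$. An indifferent agent does not check.

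**Assumption 1.** (a) $\delta:=1-e_1-e_2>0$; (b) $K<\delta/2$; (c) $K>0$, or both $e_1>0$ and $e_2>0$.

As in [6], we fix $m=+$ and write $\mathbb P_v$ for probability given this message and veracity $v$.

### B. The Individual Decision Problem

The *public likelihood ratio* $\ell_t$ is the probability of the first $t$ actions under $\mathbb P_T$ divided by that under $\mathbb P_F$. It is denoted $\ell_t^F$ in [6]. The model starts at $\ell_0=1$, but we allow any initial value. Put

$$
\alpha:=\frac{e_2+K}{1-e_1-K},\qquad \beta:=\frac{1-e_2-K}{e_1+K},\qquad \omega:=\frac{r}{q(1-r)},
$$

and let $A:=\alpha/\omega$ and $B:=\beta/\omega$. Assumption 1 gives $0<\alpha<1<\beta<\infty$.

For an agent with prior $b$, let $X:=pb+(1-p)(1-b)$. This variable is atomless with support $[1-p,p]$. Comparing payoffs (Appendix A) shows that, at public ratio $\ell$, she

- dislikes without checking if $X\ell\le A$;
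- checks and follows the verdict if $A<X\ell<B$;
- likes without checking if $X\ell\ge B$.

Let $\Phi_D(\ell)$, $\Phi(\ell)$ and $\Phi_L(\ell)$ be the probabilities of these three events. The four thresholds of [6] are

$$
\ell_D=\frac Ap,\qquad M=\frac Bp,\qquad N=\frac A{1-p},\qquad \ell_L=\frac B{1-p},
$$

so $M,N\in(\ell_D,\ell_L)$. From the support of $X$ we read off

$$
\Phi_L(\ell)=0\iff \ell\le M,\qquad \Phi_D(\ell)=0\iff\ell\ge N. \tag{1}
$$

Likewise, $\Phi$ is positive exactly on $(\ell_D,\ell_L)$. It is continuous because $X$ is atomless.

### C. Learning Dynamics

Let $c_T:=e_1$ and $c_F:=1-e_2$. Under $\mathbb P_v$, the probability of a dislike at ratio $\ell$ is

$$
G_v=\Phi_D+c_v\Phi=(1-c_v)\Phi_D+c_v(1-\Phi_L). \tag{2}
$$

The second form shows that $G_v$ is nonincreasing in $\ell$. The first gives

$$
G_F-G_T=\delta\Phi\ge0. \tag{3}
$$

By Bayes' rule, a like multiplies $\ell$ by $(1-G_T)/(1-G_F)\ge1$, and a dislike multiplies it by $G_T/G_F\le1$. An action that is possible under only one veracity sends $\ell$ to $0$ or $\infty$. On $J_L:=[\ell_L,\infty]$ everyone likes, and on $J_D:=[0,\ell_D]$ everyone dislikes, so $\ell$ stays constant on both sets.

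**Definition 1.** For $a\in\{L,D\}$, an *$a$ cascade* arises if $\ell_t$ converges to a point of $J_a$. An $L$ cascade is *correct* when $v=T$, and a $D$ cascade is correct when $v=F$.

**Theorem 1** (Liu and Cao [6]). *Let Assumption 1 hold and let $\ell_0\in(\ell_D,\ell_L)$. The following hold under $\mathbb P_v$.*

*(a) Let $v=F$ and $e_2=0$. For $\ell_0\le M$, a $D$ cascade has probability one. For $\ell_0>M$, each of the two cascades has positive probability.*

*(b) Let $v=T$ and $e_1=0$. For $\ell_0\ge N$, an $L$ cascade has probability one. For $\ell_0<N$, each of the two cascades has positive probability.*

*(c) In every remaining case, each of the two cascades has positive probability.*

*Proof idea.* The two probability-one cases are exactly those in which the first agent's action is certain. Any action that she can take may be repeated forever, since the probabilities of breaking the run are summable. Section III gives the complete proof.

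## III. Proof of Theorem 1

The dynamics have a symmetry. Exchange $T$ with $F$, $L$ with $D$, and $e_1$ with $e_2$, and replace $(\ell,X,A,B)$ by $(1/\ell,1/X,1/B,1/A)$. This preserves the decision rule and the update, and turns $(\ell_D,M,N,\ell_L)$ into $(1/\ell_L,1/N,1/M,1/\ell_D)$. About $X$ we use only that it is atomless and that its support is a compact interval in $(0,\infty)$. The same is true of $1/X$.

**Lemma 1** (a possible action can last forever). *Let Assumption 1 hold and let $\ell_0\in(\ell_D,\ell_L)$. If $\mathbb P_v[a_1=a]>0$, where $a_1$ is the first action, then the history $(a,a,a,\ldots)$ has positive $\mathbb P_v$-probability and yields an $a$ cascade.*

*Proof.* By symmetry, take $a=L$. Let $x_t$ be the ratio after $t$ likes, with $x_0=\ell_0$. This sequence is deterministic and nondecreasing. While $x_t<\ell_L$, identity (3) gives

$$
x_{t+1}-x_t=\frac{x_t\,\delta\,\Phi(x_t)}{1-G_F(x_t)}\ \ge\ \delta\,\ell_0\,\Phi(x_t), \tag{4}
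$$

where $x_{t+1}=\infty$ if the denominator vanishes. It follows that

$$
\sum_{t\ge0}\Phi(x_t)<\infty. \tag{5}
$$

Indeed, if the sequence reaches $J_L$, all later terms are zero. If it does not, its increments add up to at most $\ell_L$, and (4) bounds the sum by $\ell_L/(\delta\ell_0)$.

In particular, $\Phi(x_t)\to0$. Since $\Phi$ is continuous and positive on $[\ell_0,\ell_L)$, we get $\lim_t x_t\ge\ell_L$. So this history yields an $L$ cascade.

As $\ell_L>N$, we have $x_t\ge N$ for all large $t$, and then $G_v(x_t)\le\Phi(x_t)$ by (1) and (2). Hence $\sum_tG_v(x_t)<\infty$ by (5). Moreover, $G_v(x_t)\le G_v(\ell_0)<1$ for every $t$. Therefore

$$
\mathbb P_v[\text{all agents like}]=\prod_{t\ge0}\bigl(1-G_v(x_t)\bigr)>0. \qquad\blacksquare
$$

*Proof of Theorem 1.* The first agent likes with probability $\Phi_L(\ell_0)+(1-c_v)\Phi(\ell_0)$, and $\Phi(\ell_0)>0$. By (1), a like is therefore impossible exactly when

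$$
v=F,\qquad e_2=0,\qquad \ell_0\le M. \tag{6}
$$

Symmetrically, a dislike is impossible exactly when

$$
v=T,\qquad e_1=0,\qquad \ell_0\ge N. \tag{7}
$$

If neither (6) nor (7) holds, Lemma 1 applies to both actions. This proves (c) and the second claims of (a) and (b).

Under (6), $G_F(\ell_0)=1$. A dislike cannot raise $\ell$, and $G_F$ is nonincreasing, so by induction every agent dislikes with probability one. By Lemma 1, that history yields a $D$ cascade. This proves the first claim of (a), and case (7) is symmetric. $\blacksquare$

**Remark 1.** The proof never needs $\ell_t$ to converge along other histories. It does converge almost surely, as shown in [6]. Appendix B, which is used nowhere else, recovers this fact from (4).

## IV. Consequences for Welfare

For completeness, we repeat the deductions that Liu and Cao draw from the theorem. Take $\ell_0=1$, and measure reliability by $\omega$, which increases with $r$.

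**Corollary 1** ([6, Corollary 1]). *Let Assumption 1 hold, and set*

$$
(\underline\omega,\overline\omega):=
\begin{cases}
\bigl(\beta/p,\ \beta/(1-p)\bigr) & \text{if } v=F,\ e_2=0,\\
\bigl(\alpha/p,\ \alpha/(1-p)\bigr) & \text{if } v=T,\ e_1=0,\\
\bigl(\alpha/p,\ \beta/(1-p)\bigr) & \text{otherwise.}
\end{cases}
$$

*A $D$ cascade is almost sure for $\omega\le\underline\omega$, and an $L$ cascade is almost sure for $\omega\ge\overline\omega$. In between, both have positive probability.*

*Proof.* The thresholds $\ell_D,M,N,\ell_L$ decrease in $\omega$. They equal $1$ at $\omega=\alpha/p$, $\beta/p$, $\alpha/(1-p)$ and $\beta/(1-p)$, respectively. If $1\in J_D\cup J_L$, the cascade is immediate. Otherwise Theorem 1 applies. $\blacksquare$

Now let $q=1/2$ and $H(x)=1-H(1-x)$, so that both messages induce the same dynamics. Manual checking has cost $K_{\rm H}\in(0,1/2)$ and no errors. An automated tool is free, with error rates $0<e_2<e_1$ and $e_1+e_2<1$. Each agent uses at most one method.

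Let $\Delta W_v$ be the change in the $\mathbb P_v$-probability of a correct cascade when the tool is added to manual checking. The welfare change is $\Delta W=r\Delta W_T+(1-r)\Delta W_F$. Write

$$
k:=\frac{K_{\rm H}}{1-K_{\rm H}},\qquad \omega_-:=\frac{e_2}{p(1-e_1)},\qquad \omega_+:=\frac{1-e_2}{(1-p)e_1}.
$$

**Proposition 1** ([6, Proposition 2]). *In this setting, suppose $K_{\rm H}>e_1/(1+e_1-e_2)$. As functions of $\omega$:*

*(a) $\Delta W_T=\Delta W_F=0$ outside $(\omega_-,\omega_+)$.*

*(b) $\Delta W_T$ is positive on $(\omega_-,\frac kp)$ and negative on $(\frac k{1-p},\omega_+)$.*

*(c) $\Delta W_F$ is negative on $(\omega_-,\frac1{kp})$ and positive on $(\frac1{k(1-p)},\omega_+)$.*

*(d) $\Delta W<0$ on $(\frac k{1-p},\frac1{kp})$, an interval that is nonempty exactly when $p<1/(1+k^2)$.*

*Proof.* Consider an agent who assigns probability $\pi$ to $v=F$. Manual checking loses $K_{\rm H}$ relative to a free, perfect decision. If $\pi\le K_{\rm H}$, liking outright loses no more. If $\pi>K_{\rm H}$, following the tool loses

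$$
e_1-\pi(e_1-e_2)<e_1-K_{\rm H}(e_1-e_2)<K_{\rm H}.
$$

So nobody checks manually once the tool is available, and we may compare the two single-method models.

Manual checking has $(\alpha,\beta)=(k,1/k)$. The hypotheses give

$$
\frac{e_2}{1-e_1}<\frac{e_1}{1-e_2}<k<1,
$$

so all the manual thresholds in Corollary 1 lie in $(\omega_-,\omega_+)$. Outside this interval, both methods produce the same cascade, which is (a). Inside it, the tool produces a correct cascade with probability strictly between $0$ and $1$.

Under manual checking, that probability is $0$ on the intervals claimed positive in (b) and (c), and $1$ on those claimed negative. This proves (b) and (c). The two negative intervals intersect in the interval of (d). $\blacksquare$

## V. Conclusions

Under Assumption 1, and from outside the cascade sets, a cascade is possible exactly when the first agent can take its action. The reason is that every chance of a check along a unanimous history moves the public belief, which has only a bounded distance to travel before checking stops. We have not treated the regime of [6] in which both methods are in use, nor the accuracy threshold found there by simulation.

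## Appendix

### A. Omitted Details from Section II

An agent with prior $b$ assigns the message $+$ probability $X$ if the article is truthful, and $q$ if it is fake. Given the message and the veracity, earlier actions are independent of her prior and of the state. Her posterior odds on $T$ are thus $z=\omega X\ell$.

After multiplication by $1+z$, her expected payoffs are $z$ from liking, $1$ from disliking, and

$$
z(1-e_1)+(1-e_2)-K(1+z)
$$

from checking and following the verdict. Buying a verdict and ignoring it gains nothing. Opposing it yields at most $ze_1+e_2<\max\{z,1\}$.

Following the verdict beats disliking exactly when $z>\alpha$, and beats liking exactly when $z<\beta$. Since $\alpha<1<\beta$, she dislikes for $z\le\alpha$, checks for $\alpha<z<\beta$, and likes for $z\ge\beta$. Dividing by $\omega$ gives the rule in Section II-B.

### B. Some Cascade Always Arises

The restart argument below follows the idea behind [7, Proposition 7] and [9, Section 4.3].

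**Proposition B.1.** *Under Assumption 1, $\mathbb P_v$-almost surely all but finitely many agents take the same action $a$, and an $a$ cascade arises.*

*Proof.* By (6) and (7), we can fix $\ell^*\in(\ell_D,\ell_L)$ with $0<G_v(\ell^*)<1$. The function $\Phi$ is bounded away from zero on the compact, possibly empty, interval $[\ell^*,N]$, and $G_v\le\Phi$ on $[N,\infty]$. So $G_v\le C\Phi$ on $[\ell^*,\infty]$ for some constant $C$.

Follow the all-like history from any $x_0\ge\ell^*$. At most one step crosses into $J_L$, and the earlier steps telescope as in (4). Hence

$$
\sum_t\Phi(x_t)\le S:=1+\frac{\ell_L}{\delta\ell^*}.
$$

Since $1-y\ge e^{-y/(1-y)}$ for $0\le y<1$, this history has probability at least $\exp\bigl(-CS/(1-G_v(\ell^*))\bigr)$. By symmetry, the all-dislike history also has probability bounded away from zero over all $x_0\le\ell^*$. Let $\varepsilon>0$ be a common lower bound.

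Predict that all remaining agents will like if the current ratio is at least $\ell^*$, and that all will dislike otherwise. After each failure, predict again by the same rule. By the Markov property, the first $n$ predictions all fail with probability at most $(1-\varepsilon)^n$. So almost surely one succeeds. It yields the corresponding cascade, either by Lemma 1 or because the ratio is already in that cascade set. $\blacksquare$
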